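\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}
\title{Does the preconditioner change the phase portrait of direct minimization for invariant subspaces?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the three preconditioned descent algorithms of Schneider, Rohwedder, Neelov and Blauert for the lowest $N$-dimensional invariant subspace of a fixed real symmetric $d\times d$ matrix with simple eigenvalues. We show that the topological type of the underlying gradient flow is independent of the preconditioner exactly when $N=1$ or $N=d-1$. For $N=1$, stable and unstable manifolds are always transversal, because the Hessian of the Lagrangian is monotone along the adjoint flow. In this case, on a sublevel set of the energy and for small step sizes, each algorithm is topologically conjugate to exact inverse iteration, and every slightly perturbed run stays close to an exact run for all times. The constants depend on the energy level, the spectral gaps and the quality of the preconditioner, but not on $d$. For $2\le N\le d-2$, an open set of preconditioners changes the phase portrait, although the pairs of critical points joined by a flow line are always given by the Bruhat order.
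\end{abstract}

\section{Introduction}

Orbital based models of electronic structure lead to the minimization of an energy over orthonormal systems $\Phi=(\varphi_1,\dots,\varphi_N)$. In \emph{direct minimization}, one repeatedly subtracts a preconditioned residual from $\Phi$. The prototype of these tasks, which also forms the inner loop of self consistent field iterations, is the following one for a fixed symmetric operator $A$.

\medskip\noindent
{\bf Problem:} Minimize
\begin{equation}\label{problem}
\mathcal J_A(\Phi)=\sum_{i=1}^N\ip{A\varphi_i,\varphi_i}\qquad\text{subject to}\qquad \ip{\varphi_i,\varphi_j}=\delta_{i,j}.
\end{equation}

Schneider, Rohwedder, Neelov and Blauert \cite{SRNB} derive three algorithms for such problems from a gradient flow on the Grassmann manifold. They show that one fixed, suitably scaled preconditioner $B$ gives local linear convergence, provided that the Hessian of the Lagrangian is elliptic at the minimizer. In their picture, $B$ amounts to a choice of Riemannian metric. Near the minimizer, this choice only affects the speed. Globally, a change of metric can create tangencies between stable and unstable manifolds and rearrange the orbits between saddle points. This leads to our question.

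\medskip\noindent
{\bf Question:} Is preconditioned direct minimization for \eqref{problem} just the unpreconditioned method in other coordinates, or can the preconditioner change the phase portrait?

\medskip
We answer it for $d\times d$ matrices with simple eigenvalues. For one orbital, no preconditioner changes the phase portrait of the flow, however ill-conditioned it is (Theorem \ref{thm:flow}). The reason is a monotonicity property of the Hessian of the Lagrangian, which holds along every orbit. For the algorithms, at bounded energy and with small steps, it yields conjugacy to inverse iteration and backward stability over infinitely many steps, with mesh independent constants (Theorem \ref{thm:alg}). For several orbitals, the graph of connections between critical points is still independent of $B$ (Theorem \ref{thm:bruhat}). However, whenever $2\le N\le d-2$, the phase portrait changes on an open set of preconditioners (Theorem \ref{thm:fail}).

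For eigenvalue problems, the first of the three algorithms is known as preconditioned inverse iteration. Sharp bounds for the decrease of the Rayleigh quotient between consecutive eigenvalues are given in \cite{KN03,KN09}, and bounds for the Ritz values of block versions in \cite{Ney,ZN}. The region of guaranteed convergence was enlarged in \cite{AKSV}, and rates for inexact steps were obtained in \cite{RSZ}. For the local theory of nonlinear functionals, see also \cite{CKL}. These works estimate errors and do not describe how the invariant manifolds of the saddle points meet. Without a preconditioner, the flow is induced by a linear one, and its phase portrait is classical \cite{Bat,Sha,HM}; see \cite{CSS} for the Bruhat order in the related Toda flow. With a general $B$ this linear structure is lost, and we know of no earlier transversality result.

Automatic transversality is known for scalar parabolic equations in one space dimension \cite{Ang,Hen}, where it comes from counting zeros. From these works we take the strategy of excluding decaying solutions of the adjoint equation. The use of indefinite quadratic forms as Lyapunov functions is also classical, see e.g.\ \cite{Lew}. The new ingredient is the identity \eqref{identity}, which provides such a form for every $B$.

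Section 2 fixes the setting, Section 3 treats one orbital and Section 4 several. All results concern real spaces and a fixed operator $A$. We make no claims for the Hartree-Fock or Kohn-Sham functionals.

\section{Preconditioned descent on Grassmann manifolds}

\subsection{Basic notations}

Let $V\subset H\subset V'$ be a Gelfand triple with pairing $\ip{\cdot,\cdot}$ and $H$-norm $|\cdot|$. Let $A:V\to V'$ be bounded, symmetric and elliptic after a shift. Shifts do not affect the algorithms, so we assume $\|x\|^2:=\ip{Ax,x}\ge|x|^2$ and use $\|\cdot\|$ as the norm of $V$. A \emph{preconditioner} is a symmetric operator $B:V\to V'$ with
\[
\vartheta\|x\|^2\le\ip{Bx,x}\le\Theta\|x\|^2,\qquad 0<\vartheta\le\Theta .
\]
We write $T=B^{-1}$. The Grassmann manifold $\cG$ consists of the $N$-dimensional subspaces of $V$, represented by $H$-orthonormal bases $\Phi$. We denote by $D$ the $H$-orthogonal projector onto $\spn\Phi$, and put
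\[
Q=\Id-D,\qquad \Lambda=(\ip{A\varphi_i,\varphi_j})_{i,j},\qquad R=A\Phi-\Phi\Lambda=QA\Phi .
\]
All topological statements, and the rest of this section, use the following hypothesis.

\begin{assumption}\label{ass:simple}
$V$ has finite dimension $d>N$, and $A$ has simple eigenvalues $\lambda_1<\dots<\lambda_d$, with orthonormal eigenvectors $\psi_1,\dots,\psi_d$.
\end{assumption}

We then identify $V=V'=\R^d$, and $T$ is an arbitrary symmetric positive definite matrix.

\subsection{The algorithms and their gradient flow}

With a step size $\alpha>0$, the algorithms of \cite{SRNB} iterate the following maps.

\medskip\noindent
{\bf Algorithm 1:} $F_1(\Phi)=\spn(\Phi-\alpha TR)$.\\
{\bf Algorithm 2:} $F_2(\Phi)=\spn(\Phi-\alpha QTR)$.\\
{\bf Algorithm 3:} $F_3(\Phi)$ is reached at time $\alpha$ on the geodesic with initial velocity $-QTR$.

\medskip\noindent
All three are consistent discretizations of the flow $\cF_t$ given by
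\begin{equation}\label{flow}
\dot\Phi=-QTQA\Phi .
\end{equation}
In particular, $F_k$ is a diffeomorphism for small $\alpha$, and
\begin{equation}\label{consistent}
F_k^{\lfloor1/\alpha\rfloor}\to\cF_1\quad\text{in }C^1\quad\text{as }\alpha\to0 .
\end{equation}
Equation \eqref{flow} is the negative gradient flow of $\frac12\mathcal J_A$ for the metric defined by the inverse of $QTQ$ on the range of $Q$. It implies
\begin{equation}\label{DL}
\dot Q=QTQAD+DAQTQ,\qquad \dot\Lambda=-2R^\top TR .
\end{equation}
The equilibria are the spaces $\Psi_I=\spn\{\psi_i:i\in I\}$ with $I=\{i_1<\dots<i_N\}$. The Hessian at $\Psi_I$ has the eigenvalues $\lambda_k-\lambda_i$, $i\in I$, $k\notin I$. Hence $\Psi_I$ is hyperbolic, and its unstable manifold $W^u(\Psi_I)$ has dimension $\sum_m(i_m-m)$, called the \emph{index}. Stable manifolds are denoted by $W^s$, and the minimizer by $\Psi_{\min}$. The \emph{Bruhat order} is defined by $J\le I$ if $j_m\le i_m$ for all $m$.

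For $T=\Id$ we obtain the \emph{unpreconditioned flow} $\spn(e^{-tA}\Phi)$. Its stable and unstable manifolds are Schubert cells, and they agree with those of \emph{inverse iteration}, $\Phi\mapsto\spn(A^{-1}\Phi)$.

\subsection{Facts from dynamical systems}

Two flows are \emph{equivalent} if a homeomorphism maps oriented orbits to oriented orbits. Two maps $F,G$ are \emph{conjugate} if $h\circ F=G\circ h$ for a homeomorphism $h$. A system whose nonwandering set consists of finitely many hyperbolic fixed points is \emph{Morse-Smale} if all stable and unstable manifolds are transversal. We use the following facts on compact manifolds.

\begin{itemize}
\item[(D1)] Morse-Smale systems are structurally stable: all $C^1$-close flows are equivalent, and all $C^1$-close diffeomorphisms conjugate, to the given one \cite{PS}. Along a continuous path of structurally stable systems, the topological type is therefore constant.
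\item[(D2)] Let $p,q,r$ be hyperbolic equilibria. If $W^u(p),W^s(q)$ have a transversal intersection point, and so do $W^u(q),W^s(r)$, then so do $W^u(p),W^s(r)$ \cite[Ch.~2, \S7]{PdM}.
\item[(D3)] At a nontransversal intersection point of $W^u(p)$ and $W^s(q)$, some nonzero covector annihilates both tangent spaces. Transported along the orbit, it tends to zero in both time directions. Indeed, near $q$ the directions normal to $W^s(q)$ are expanded, and likewise near $p$ in backward time.
\item[(D4)] A diffeomorphism $F$ has \emph{Lipschitz shadowing} if there is $C$ such that, for all small $\delta$, every sequence with $\operatorname{dist}(x_{n+1},Fx_n)\le\delta$ stays within $C\delta$ of an orbit. This property implies structural stability \cite{PT}. By compactness, it suffices to test one-sided sequences.
\end{itemize}

\section{Results for one orbital}

\subsection{Assumptions and main results}

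\begin{theorem}\label{thm:flow}
Let Assumption \ref{ass:simple} hold, and let $N=1$ or $N=d-1$. For every preconditioner, the flow \eqref{flow} is Morse-Smale and equivalent to the unpreconditioned flow.
\end{theorem}

For $N=1$ we use the inner product $(x,y)_B=\ip{Bx,y}$, its unit sphere $S$, and
\[
\rho(x)=\frac{\ip{Ax,x}}{|x|^2},\qquad L_x=T(A-\rho(x)),\qquad f(x)=-L_xx .
\]
Adjoints refer to $(\cdot,\cdot)_B$, so that $L_x^*=L_x$. Since $(f(x),x)_B=0$, the equation $\dot x=f(x)$ preserves $S$. It induces \eqref{flow} on $\cG=S/\pm$. We also normalize the iterates of the algorithms to lie on $S$. For the quantitative statements we fix an energy level $E$ and allow $V$ to be infinite dimensional.

\begin{assumption}\label{ass:gap}
There is $\gamma\in(0,1]$ such that every point of the spectrum of $A$ below $E+2$ is a simple eigenvalue at distance at least $\gamma$ from the rest of the spectrum.
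\end{assumption}

The size of the margin above $E$ is only a matter of scaling $A$.

\begin{theorem}\label{thm:alg}
Let $N=1$ and let Assumption \ref{ass:gap} hold. There are $\alpha_0,\delta_0,C>0$, depending only on $\vartheta,\Theta,E,\gamma$, such that for $0<\alpha\le\alpha_0$ each $F\in\{F_1,F_2,F_3\}$ maps $\{\rho\le E\}$ into itself and has the following properties.
\begin{itemize}
\item[(a)] If Assumption \ref{ass:simple} holds as well, there is a homeomorphism $h$ of $\cG$ with
\[
h\circ F=A^{-1}\circ h\qquad\text{on }\{\rho\le E\}.
\]
\item[(b)] Let $\delta\le\delta_0$, and let $x_n\in S$ satisfy $\rho(x_n)\le E$ and $\|x_{n+1}-F(x_n)\|_B\le\alpha\delta$ for all $n\ge0$. Then there is $y\in S$ with
\[
\|x_n-F^n(y)\|_B\le C\delta\qquad\text{for all }n\ge0 .
\]
\end{itemize}
\end{theorem}

In (b) one cannot take $y=x_0$, since small errors can decide whether a run stays at a saddle point or leaves it. The statement is that the errors of all steps together are explained by one small change of the initial guess.

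The proofs proceed as follows. We first show that the Hessian of the Lagrangian increases along the adjoint flow, at a rate bounded from below. This excludes the covectors of (D3). The bound survives discretization, and by duality it lets us solve the linearized shadowing equations.

In this section, $c,C>0$ and the constants in $\cO(\cdot)$ depend only on $\vartheta,\Theta,E,\gamma$. We put $\Omega=\{x\in S:\rho(x)<E+1\}$. On $\Omega$ we have $|x|^2\ge1/(\Theta(E+1))$, so the derivatives of $\rho$ and $f$ of any fixed order are bounded there by such constants.

\subsection{Monotonicity of the Hessian}

Consider the Hessian of the Lagrangian at an arbitrary point $x$,
\[
q_x(z)=\ip{(A-\rho(x))z,z}=(L_xz,z)_B .
\]
We represent covectors of $S$ at $x$ by vectors $z$ with $(z,x)_B=0$. They are transported by the adjoint equation $\dot z=-f'(x)^*z$, which preserves this condition because $f'(x)x=f(x)$.

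\begin{lemma}\label{lem:mono}
Let $\dot x=f(x)$ and $\dot z=-f'(x)^*z$. Put $a=\ip{z,x}/|x|^2$ and $u=z-ax$. Then
\begin{equation}\label{identity}
\frac{d}{dt}\,q_x(z)=2\|L_xu\|_B^2+2\,\frac{|u|^2}{|x|^2}\,\|L_xx\|_B^2 .
\end{equation}
Under Assumption \ref{ass:gap}, the right hand side is at least $c\|z\|_B^2$ if $x\in\Omega$ and $(z,x)_B=0$.
\end{lemma}

\begin{proof}
Write $L=L_x$. We have $\rho'(x)v=2(Lx,v)_B/|x|^2$ and $f'(x)v=-Lv+(\rho'(x)v)\,Tx$. Hence
\[
\dot z=Lz-2aLx,\qquad \dot\rho=-2\|Lx\|_B^2/|x|^2 .
\]
It follows that
\[
\frac{d}{dt}q_x(z)=2\|Lz\|_B^2-4a(Lz,Lx)_B+2\|Lx\|_B^2\,\frac{|z|^2}{|x|^2}.
\]
Inserting $|z|^2=a^2|x|^2+|u|^2$ completes a square and gives \eqref{identity}.

For the lower bound, note that $\|u\|_B\ge\|z\|_B$, so we may assume $u\ne0$. At most one point of the spectrum is at distance less than $\gamma/2$ from $\rho$, and it is a simple eigenvalue. Choose $y\in\spn\{x,u\}$ with $|y|=1$, orthogonal to its eigenvector if there is one. The spectral theorem gives $\|(A-\rho)y\|_{V'}\ge\gamma/(2\sqrt{E+2})$, and thus $\|Ly\|_B\ge c$. Since $\ip{x,u}=0$, the Cauchy-Schwarz inequality yields
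\[
c^2\le\|Ly\|_B^2\le\frac{\|Lx\|_B^2}{|x|^2}+\frac{\|Lu\|_B^2}{|u|^2}.
\]
So the right hand side of \eqref{identity} controls both $|u|^2$ and $\|Lu\|_B^2$. The claim follows from $\|u\|=\|Au\|_{V'}\le\|(A-\rho)u\|_{V'}+\rho|u|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:flow}]
Let $N=1$. Under Assumption \ref{ass:simple}, Assumption \ref{ass:gap} holds with $E=\lambda_d$ and some $\gamma$, and then $\Omega=S$. For a covector as in (D3), $q_x(z)$ would be strictly increasing and tend to zero as $t\to\pm\infty$, which is impossible. Hence the flow is Morse-Smale for every $T$. Now apply (D1) to the segment from $T$ to $\Id$.

If $N=d-1$, write $Q=nn^\top$. By \eqref{DL}, $\dot n=\ip{Tn,n}(A-\rho(n))n$. For every $T$, this is a time change of the unpreconditioned flow for one orbital, run backwards.
\end{proof}

\subsection{Discrete steps and proof of conjugacy}

We call a smooth odd map $F:\Omega\to S$, extended homogeneously with degree one, a \emph{scheme} if on $\Omega$
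\begin{equation}\label{scheme}
F(x)=x+\alpha f(x)+\alpha^2e(x),\qquad \|e(x)\|_B\le C\|f(x)\|_B,\qquad \|e'\|+\|e''\|\le C .
\end{equation}
By Gronwall's inequality, $\cF_\alpha$ is a scheme. So are the three algorithms for small $\alpha$. To see this, put $\beta=\ip{f,x}/|x|^2$ and $s=|Qf|/|x|$. Then on $\Omega$
\[
F_k(x)=\frac{x+h_kf}{(1+h_k^2\|f\|_B^2)^{1/2}},\qquad
h_1=\alpha,\quad h_2=\frac{\alpha}{1-\alpha\beta},\quad h_3=\frac{\tilde\alpha}{1-\tilde\alpha\beta},
\]
where $\tilde\alpha=\tan(\alpha s)/s$. Each $h_k$ is a smooth function of $(\alpha,\beta,s^2)$ of the form $\alpha+\cO(\alpha^2)$.

\begin{lemma}\label{lem:step}
If $F$ is a scheme and $\alpha\le\alpha_0$, then for $x\in\Omega$ and $(z,F(x))_B=0$,
\begin{equation}\label{step}
\rho(x)-\rho(Fx)\ge c\alpha\|f(x)\|_B^2,\qquad q_{Fx}(z)-q_x(F'(x)^*z)\ge c\alpha\|z\|_B^2 .
\end{equation}
\end{lemma}

\begin{proof}
As $\|\rho'\|\le C\|f\|_B$, Taylor's formula gives $\rho(Fx)=\rho(x)-2\alpha\|f\|_B^2/|x|^2+\cO(\alpha^2\|f\|_B^2)$.
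Next, put $\hat z=F'(x)^*z$. Since $F'(x)x=F(x)$, we have $(\hat z,x)_B=0$. Moreover, $z=\hat z-\alpha f'(x)^*\hat z+\cO(\alpha^2\|z\|_B)$. Thus the second difference in \eqref{step} is $\alpha$ times the right hand side of \eqref{identity} at $(x,\hat z)$, up to $\cO(\alpha^2\|z\|_B^2)$. Now use Lemma \ref{lem:mono}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}(a)]
Invariance of $\{\rho\le E\}$ follows from \eqref{step}. Let $\chi$ be a smooth cutoff function of $\rho$, equal to $1$ for $\rho\le E$ and to $0$ for $\rho\ge E+\frac12$. For $s\in[0,1]$, let $F^{(s)}:S\to S$ be the normalization of $(1-s\chi)\cF_\alpha+s\chi F$. On $\Omega$ this is a scheme, uniformly in $s$. Outside $\Omega$ it equals $\cF_\alpha$, for which Lemma \ref{lem:mono} applies with a larger $E$. Hence \eqref{step} holds on all of $S$ with some positive constant.

The maps $F^{(s)}$ induce local diffeomorphisms of $\cG$, that is, coverings. Their number of sheets is constant in $s$, so they are diffeomorphisms. By the first inequality in \eqref{step}, the nonwandering points are the eigenvectors. By the second, extended to complex $z$, the tangent map at a fixed point has no eigenvalue of modulus one. The second inequality also excludes the covectors of (D3). So every $F^{(s)}$ is Morse-Smale, and $F^{(1)}$ is conjugate to $\cF_\alpha$ by (D1).

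Finally, deform $T$ to $\Id$, and then $e^{-\alpha A}$ to $A^{-1}$ through $\exp(-(1-s)\alpha A-s\log A)$. All these maps are Morse-Smale by Theorem \ref{thm:flow}. Hence $F^{(1)}$ is conjugate to $A^{-1}$, and it equals $F$ on $\{\rho\le E\}$.
\end{proof}

\subsection{Proof of backward stability}

\begin{proof}[Proof of Theorem \ref{thm:alg}(b)]
Let $X_n=\{v:(v,x_n)_B=0\}$. For $v\in X_n$ in a ball of small fixed radius, define
\[
G_n(v)=\frac{F(x_n+v)}{(F(x_n+v),x_{n+1})_B}-x_{n+1}\in X_{n+1}.
\]
It suffices to solve $v_{n+1}=G_n(v_n)$ with $\sup\|v_n\|_B\le C\delta$, for then the normalized vectors $x_n+v_n$ form an orbit. We have $G_n(0)=\cO(\alpha\delta)$, and $G_n(v)-v=\cO(\alpha)$ in $C^2$. Put $M_n=G_n'(0)$. For $z\in X_{n+1}$, differentiation gives $M_n^*z=F'(x_n)^*\tilde z$ with
\[
\tilde z=\frac{z}{(Fx_n,x_{n+1})_B}-\frac{(Fx_n,z)_B}{(Fx_n,x_{n+1})_B^2}\,x_{n+1}=z+\cO(\alpha\delta\|z\|_B).
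\]
As $(\tilde z,Fx_n)_B=0$, Lemma \ref{lem:step} shows for small $\delta_0$ that
\begin{equation}\label{pseudo}
q_{x_{n+1}}(z)-q_{x_n}(M_n^*z)\ge c_1\alpha\|z\|_B^2,\qquad
\big|\|z\|_B^2-\|M_n^*z\|_B^2\big|\le C_1\alpha\|z\|_B^2 .
\end{equation}

We turn $q$ into a Lyapunov function of degree one. Let $\nu=c_1/(2C_1)$ and
\[
\ell(q,p)=\frac{q}{(q^2+\nu^2p^2)^{1/4}},\qquad \ell_n(z)=\ell\big(q_{x_n}(z),\|z\|_B^2\big),\qquad \ell_n(0)=0 .
\]
Direct differentiation gives $\frac12\le(q^2+\nu^2p^2)^{1/4}\,\partial_q\ell\le1$ and $|\partial_p\ell|\le\nu\,\partial_q\ell$. Hence the $\ell_n$ are uniformly Lipschitz. By \eqref{pseudo} and the mean value theorem in $(q,p)$,
\[
\ell_{n+1}(z)-\ell_n(M_n^*z)\ge c\alpha\|z\|_B .
\]
Let $z_n\in X_n$ be finitely supported with $z_0=0$, and put $g_n=z_n-M_n^*z_{n+1}$. Summation yields
\begin{equation}\label{l1}
c\alpha\sum_n\|z_n\|_B\le\sum_n\big(\ell_n(z_n)-\ell_n(M_n^*z_{n+1})\big)\le C\sum_n\|g_n\|_B .
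\end{equation}
Let $b_n\in X_n$, $n\ge1$, be bounded. By \eqref{l1}, the functional $(g_n)\mapsto\sum(z_n,b_n)_B$ is well defined and bounded in the $\ell^1$ norm. By the Hahn-Banach theorem it has the form $\sum(g_n,w_n)_B$, and comparing coefficients gives
\begin{equation}\label{linsolve}
w_{n+1}=M_nw_n+b_{n+1},\qquad \sup\|w_n\|_B\le\frac C\alpha\sup\|b_n\|_B .
\end{equation}

Now start from $v=0$ and repeatedly replace $v$ by $v+w$, where $w$ solves \eqref{linsolve} for the defect $b_{n+1}=G_n(v_n)-v_{n+1}$. The new defect is $G_n(v_n+w_n)-G_n(v_n)-M_nw_n$. As long as the iterates stay in a ball of radius $r$, its norm is at most $C\alpha r\sup\|w_n\|_B\le C'r\sup\|b_n\|_B$. Fix a small $r\le1/(2C')$. The defects are then halved in every step, and the corrections sum to at most $C\delta$. This is less than $r$ for small $\delta_0$, so the iteration converges to the required solution.
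\end{proof}

By \eqref{scheme}, a run of one algorithm is a perturbed run of any other, with $\delta=\cO(\alpha)$. We obtain a global form of the observation in \cite{SRNB} that the three methods behave alike.

\begin{corollary}
Under the hypotheses of Theorem \ref{thm:alg}, and after decreasing $\alpha_0$, every run of one of the three algorithms starting in $\{\rho\le E\}$ stays for all $n$ within $C\alpha$ of some run of each of the other two.
\end{corollary}

\section{Results for several orbitals}

\subsection{Main results}

Assumption \ref{ass:simple} is in force throughout this section.

\begin{theorem}\label{thm:bruhat}
For every $N$ and every preconditioner, the flow \eqref{flow} has these properties.
\begin{itemize}
\item[(a)] $W^u(\Psi_I)$ meets $W^s(\Psi_J)$ if and only if $J\le I$.
\item[(b)] If $J\le I$ and the indices differ by one, the intersection is transversal and consists of exactly two orbits.
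\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:fail}
Let $2\le N\le d-2$.
\begin{itemize}
\item[(a)] There is a nonempty open set of preconditioners for which \eqref{flow} is not equivalent to the unpreconditioned flow. For each of them and all sufficiently small $\alpha$, none of the three algorithms is conjugate to inverse iteration.
\item[(b)] For some preconditioner, \eqref{flow} is not Morse-Smale. For each $k$ and each sufficiently small $\alpha$, there is a preconditioner for which $F_k$ is a diffeomorphism without Lipschitz shadowing.
\end{itemize}
\end{theorem}

Theorem \ref{thm:bruhat} will be reduced to the case of one orbital. For Theorem \ref{thm:fail}, we count the connected components of $W^u(\Psi_I)\cap W^s(\Psi_{\min})$ for a saddle point of index three. Without preconditioning there are two. We construct a preconditioner which nearly stops one orbital on its way down. During the delay, the coupling to a second orbital reverses the sign of an unstable perturbation, and this produces a third component.

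\subsection{Connecting orbits}

\begin{proof}[Proof of Theorem \ref{thm:bruhat}]
By \eqref{DL}, the ordered eigenvalues $\rho_1\le\dots\le\rho_N$ of $\Lambda$ are nonincreasing. This is the continuous analogue of the known monotonicity of Ritz values \cite{Ney}, and it shows that $J\le I$ is necessary in (a). Any $J<I$ is joined to $I$ by a chain with index differences one, so sufficiency follows from (b) and (D2).

In (b), $I$ and $J$ differ in one position $m$, where $i_m=j_m+1$. Along a connecting orbit, $\rho_l=\lambda_{i_l}$ is constant for $l\ne m$, and all $\rho_l$ are simple. If $c_l$ is a unit eigenvector of $\Lambda$ for $\rho_l$, then $0=\dot\rho_l=-2\ip{TRc_l,Rc_l}$ for $l\neq m$. Hence $\Phi c_l=\pm\psi_{i_l}$. So the orbit lies in the projective space $\mathcal P$ of subspaces containing all $\psi_k$, $k\in I\cap J$. This space is invariant. It carries the flow for one orbital, with $A$ and $T$ compressed to the orthogonal complement of these $\psi_k$. By Theorem \ref{thm:flow}, the intersection is transversal within $\mathcal P$. It consists of two orbits, as it does for consecutive eigenvectors in the unpreconditioned flow.

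A covector as in (D3) must therefore annihilate the tangent space of $\mathcal P$. Now $\mathcal P$ is the common zero set of the functions $u_k=Q\psi_k$, $k\in I\cap J$, whose differentials identify its normal space with $N-1$ copies of the range of $Q$. So the covector equals $\sum_k\ip{w_k,du_k}$ with $w_k=Qw_k$. By \eqref{DL},
\[
\dot u_k=-QTQ(A-\lambda_k)u_k+DAQTu_k .
\]
The variations of $u_k$ along $\mathcal P$ satisfy the same linear equation. Its adjoint on the moving range of $Q$ is
\[
\dot w_k=(A-\lambda_k)QTw_k,
\]
since this equation preserves both $\ip{w_k,u_k}$ and the condition $w_k=Qw_k$. The vectors $w_k$ and $QTw_k$ lie in $\psi_k^\perp$, where $A-\lambda_k$ is invertible, and
\[
\frac d{dt}\ip{(A-\lambda_k)^{-1}w_k,w_k}=2\ip{Tw_k,w_k}.
\]
As $w_k\to0$ for $t\to\pm\infty$, all $w_k$ vanish. This proves transversality in $\cG$.
\end{proof}

\subsection{An invariant torus}

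Let first $d=4$ and $N=2$. We pass to the double cover of $\cG$ by oriented planes. There $\Psi_{\min}$ has two lifts, whose basins we call $U_+$ and $U_-$. Put $e_\pm=(\psi_4\pm\psi_3)/\sqrt2$ and
\begin{equation}\label{Tmu}
T_\mu=e_+e_+^\top+\varepsilon^2\big(\Id+\kappa\,\psi_2\psi_2^\top+\mu(\psi_1e_-^\top+e_-\psi_1^\top)\big),\qquad|\mu|<1 .
\end{equation}
We will choose $\kappa>0$ first, then $\varepsilon$, and finally $\mu$. Let
\[
x_1=\cos\theta\,\psi_1+\sin\theta\,\psi_2,\qquad x_2=\cos\omega\,e_++\sin\omega\,e_-,\qquad n_1=\partial_\theta x_1,\qquad n_2=\partial_\omega x_2 .
\]
The planes $x_1\wedge x_2$ form a torus $\TT$. Define $g_i=\ip{Ax_i,n_i}$, $\tau_i=\ip{T_0n_i,n_i}$ and $\sigma_i=\ip{T_0x_i,n_i}$, that is,
\begin{align*}
g_1&=\tfrac12(\lambda_2-\lambda_1)\sin2\theta,&\tau_1&=\varepsilon^2(1+\kappa\cos^2\theta),&\sigma_1&=\tfrac12\varepsilon^2\kappa\sin2\theta,\\
g_2&=\tfrac12(\lambda_4-\lambda_3)\cos2\omega,&\tau_2&=\varepsilon^2+\sin^2\omega,&\sigma_2&=-\sin\omega\cos\omega .
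\end{align*}
We also put $\nu=\varepsilon^2\sin\theta\cos\omega$, $a=\rho(n_2)-\rho(x_1)$ and $b=\rho(x_2)-\rho(n_1)$. Note that $a,b\ge\lambda_3-\lambda_2$.

Planes near $\TT$ are written as $(x_1+\xi n_2)\wedge(x_2+\eta n_1)$. Their complements are spanned by $n_1-\eta x_2$ and $n_2-\xi x_1$. In these bases, and to first order in $(\xi,\eta,\mu)$, the equation $\dot\Phi=-(QT_\mu Q)R$ reads
\[
\begin{pmatrix}\dot\theta&\dot\eta\\ \dot\xi&\dot\omega\end{pmatrix}
=-\begin{pmatrix}\tau_1&-m\\-m&\tau_2\end{pmatrix}\begin{pmatrix}g_1&-b\eta\\ a\xi&g_2\end{pmatrix},
\qquad m=\sigma_1\xi+\sigma_2\eta+\nu\mu .
\]
For $\mu=0$ the torus is invariant, with $\dot\theta=-\tau_1g_1$ and $\dot\omega=-\tau_2g_2$. We treat $\mu$ as a third normal variable and substitute $\zeta=\eta/\sqrt{\tau_2}$. Since $\dot\tau_2=2\sigma_2\tau_2g_2$, the normal linearization becomes
\begin{equation}\label{normal}
\begin{aligned}
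\dot\xi&=-a\tau_2\,\xi+g_1\sigma_2\sqrt{\tau_2}\,\zeta+g_1(\sigma_1\xi+\nu\mu),\\
\dot\zeta&=b\tau_1\,\zeta+g_2\tau_2^{-1/2}(\sigma_1\xi+\nu\mu),\qquad\qquad\dot\mu=0 .
\end{aligned}
\end{equation}
The reflection $\operatorname{diag}(-1,-1,1,1)$, followed by reversal of orientation, is a symmetry of the full system. It fixes $(\theta,\omega)$, changes the signs of $(\xi,\zeta,\mu)$, and exchanges $U_+$ and $U_-$.

The first lemma says that near the lower part of the torus, the sign of $\zeta$ decides between the two basins.

\begin{lemma}\label{lem:cone}
Fix $\kappa$ and a sufficiently small $\varepsilon$. There are $K,\zeta_1>0$ and a compact neighborhood $\cN\subset\TT$ of $Y=\{x_1=\pm\psi_1\}\cup\{x_2=\pm\psi_3\}$ such that the set
\[
\cC=\{(\theta,\omega)\in\cN,\ |\xi|\le K\zeta,\ |\mu|\le\zeta\}
\]
and its interior are forward invariant under \eqref{normal}. With suitable labels, every point of $\cC$ with $0<\zeta\le\zeta_1$ belongs to $U_+$ for the flow of $T_\mu$.
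\end{lemma}

\begin{proof}
On $Y$ we have $g_2\sigma_1=g_2\nu=0$, so that $\dot\zeta=b\tau_1\zeta$. Moreover, $a\tau_2-g_1\sigma_1>0$ on $Y$ for small $\varepsilon$, because there either $\sigma_1=0$ or $\tau_2\ge\frac12$. For large $K$, it follows that $|\xi|$ strictly decreases where $|\xi|=K\zeta>0$ and $|\mu|\le\zeta$. This property, and the bound $\dot\zeta\ge c\zeta$ in $\cC$, persist over
\[
\cN=\{\sin^2\theta\,\sin^2(\omega+\pi/4)\le r\}
\]
for small $r>0$. The set $\cN$ is connected, and the torus flow crosses its boundary strictly inwards. This proves the invariance. Since the inequalities are strict, there is $\zeta_0>0$ such that the nonlinear flow satisfies $c\zeta\le\dot\zeta\le C\zeta$ in $\cC\cap\{\zeta\le\zeta_0\}$ and can leave this set only through $\zeta=\zeta_0$.

Suppose that there is a sequence of points of $\cC$ with $0<\zeta\to0$, none of which converges to a lift of $\Psi_{\min}$. Their orbits reach $\zeta=\zeta_0$ after times tending to infinity. A limit $P$ of the exit points has $\mu=0$ and does not lie in $\TT$. Its backward orbit stays in $\cC$, so it comes from an equilibrium in $\cN$, that is, from a lift of $\Psi_{14}$, $\Psi_{23}$ or $\Psi_{13}$. By Theorem \ref{thm:bruhat}, all orbits leaving these points converge to $\Psi_{\min}$, except for two from $\Psi_{14}$ and two from $\Psi_{23}$ to $\Psi_{13}$. These four lie in $\TT$. So $P\in U_+\cup U_-$. This is a contradiction, because the basins are open, jointly in the point and in $\mu$.

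Hence $\cC\cap\{0<\zeta\le\zeta_1\}$ lies in $U_+\cup U_-$ for some $\zeta_1$. Being connected, it lies in one of them.
\end{proof}

\subsection{Reversal of the unstable direction}

The saddle point $\Psi_{24}$ has index three, and we take its lift $(\theta,\omega)=(\pi/2,\pi/4)$. The linearization there is diagonal, and $\xi$ is the stable variable. So the local unstable manifolds are graphs $\xi=h(\theta,\omega,\zeta,\mu)$, where $h$ vanishes for $\zeta=\mu=0$ and $h'$ vanishes at the saddle point. Let $\Sigma$ be a small sphere around the saddle point in the variables $(\theta,\omega,\zeta)$. Through these graphs, $\Sigma$ parametrizes the nonconstant orbits in $W^u(\Psi_{24})$ for all small $\mu$. Its equator is $\Gamma=\Sigma\cap\{\zeta=0\}$. We write points of $\Sigma$ near $\Gamma$ as $(p,s)$, with $p\in\Gamma$ and $s=\zeta$.

Differentiating the orbit of $(p,s)$ with respect to $(s,\mu)$ at $(0,0)$, we obtain a two-dimensional space of solutions of \eqref{normal} along the orbit of $p$. We call them \emph{admissible} and label them by their data $(s,\mu)$. A solution is \emph{positive} if it enters the interior of $\cC$.

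\begin{lemma}\label{lem:reversal}
There is $\kappa>0$ such that the following holds for all sufficiently small $\varepsilon$.
\begin{itemize}
\item[(i)] For every $p\in\Gamma$, some admissible solution with $\mu=1$ is positive.
\item[(ii)] There are $p_\pm\in\Gamma$ such that the admissible solution at $p_\pm$ with data $(\pm1,0)$ is positive.
\end{itemize}
\end{lemma}

\begin{proof}
The orbits through $\Gamma$ lie in $0<\theta<\pi$, $-\pi/4<\omega<3\pi/4$, and converge to equilibria in $Y$. Error terms below may depend on $\kappa$, but are uniform in the orbit.

\emph{Step 1: the region $|\omega|\ge\pi/8$.} Here $\tau_2$ is bounded below, and therefore $\int|g_2|\,dt=\cO(1)$. Put $K_0=(\lambda_2-\lambda_1)/(\lambda_3-\lambda_2)$. Since $|g_1|\le aK_0/2$ and $|\sigma_2|\le\sqrt{\tau_2}$,
\begin{equation}\label{outer}
\begin{aligned}
\tfrac d{dt}|\xi|&\le-a\tau_2\big(|\xi|-\tfrac12K_0|\zeta|\big)+\cO(\varepsilon^2)(|\xi|+|\mu|),\\
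\dot\zeta&=b\tau_1\zeta+\cO(\varepsilon^2)\,|g_2|\,(|\xi|+|\mu|).
\end{aligned}
\end{equation}
We draw two conclusions. First, let $r=(\zeta^2+\varepsilon^2\mu^2)^{1/2}$. Where $|\xi|=K_0r>0$, we get $\frac d{dt}(|\xi|-K_0r)\le-\frac12a\tau_2K_0r+\cO(\varepsilon)r<0$. Admissible solutions satisfy
\begin{equation}\label{past}
|\xi|\le K_0(\zeta^2+\varepsilon^2\mu^2)^{1/2}
\end{equation}
near the saddle point, and hence until the orbit first leaves the region. Up to that time, $(\zeta,\mu)$ are coordinates on the space of admissible solutions, and for $\mu=0$ the sign of $\zeta$ is that of $s$.

Second, fix $K_1\ge K_0$ and let $\varepsilon$ be small. We claim:
\begin{itemize}
\item[$(*)$] If the orbit stays in the region for $t\ge t_0$, and at time $t_0$ we have $\zeta>0$ and $|\xi|,|\mu|\le K_1\zeta$, then the solution is positive.
\end{itemize}
Indeed, as long as $\zeta\ge\zeta(t_0)/2$, the inequality $|\xi|\le K_1\zeta$ is preserved by \eqref{outer}, and $\frac d{dt}\log\zeta\ge-\cO(\varepsilon^2)|g_2|$. So both bounds hold for all $t\ge t_0$. As $g_1,g_2\to0$, \eqref{normal} then gives $\zeta\to\infty$ and $\xi/\zeta\to0$, which proves $(*)$.

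For orbits that never leave the region, (i) follows from \eqref{past} and $(*)$ by taking $\zeta=\mu=1$ at some time.

\emph{Step 2: the passage from $\omega=\pi/8$ to $\omega=-\pi/8$.} On all other orbits, $\omega$ decreases from $\pi/4$ to $-\pi/4$. On $[-\pi/8,\pi/8]$, where $g_2$ is bounded below, we take $\omega$ as the independent variable:
\[
\frac{d\xi}{d\omega}=\frac a{g_2}\xi-\frac{g_1\sigma_2}{g_2\sqrt{\tau_2}}\zeta-\frac{g_1(\sigma_1\xi+\nu\mu)}{g_2\tau_2},\qquad
\frac{d\zeta}{d\omega}=-\frac{b\tau_1}{g_2\tau_2}\zeta-\frac{\sigma_1\xi+\nu\mu}{\tau_2^{3/2}} .
\]
The function $\varepsilon^2/\tau_2$ is at most $1$ and has integral $\cO(\varepsilon)$. In particular, $\theta=\theta_0+\cO(\varepsilon)$, where $\theta_0$ is the value at $\omega=0$. As $\varepsilon\to0$, the measure $\varepsilon^2\tau_2^{-3/2}d\omega$ tends to twice the Dirac measure at $0$, and $-\sigma_2/\sqrt{\tau_2}$ tends boundedly to $\cos\omega$ for $\omega>0$.

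Take an admissible solution with $\zeta(\pi/8)=1$ and with $\mu$ independent of $\varepsilon$. By \eqref{past}, $|\xi(\pi/8)|\le2K_0$. All coefficients are bounded in $L^1$, and those of the first equation in $L^\infty$. So $\xi$ and $\zeta$ are bounded and $\xi$ is Lipschitz, uniformly in $\varepsilon$. Hence $\zeta(\omega)\to1$ for $\omega>0$. With $w(\omega)=\exp(-\int_0^\omega a/g_2)$, we obtain
\begin{align}
\xi(0)&=w(\pi/8)\,\xi(\pi/8)-g_1(\theta_0)\int_0^{\pi/8}\frac{w\cos\omega}{g_2}\,d\omega+o(1),\label{xi0}\\
\zeta(-\pi/8)&=1+\kappa\,\xi(0)\sin2\theta_0+2\mu\sin\theta_0+o(1).\label{jump}
\end{align}

\emph{Step 3: choice of the data.} By \eqref{xi0}, $|\xi(0)|\le C_A$ for small $\varepsilon$, with $C_A$ depending only on $A$. For $\mu=\kappa C_A$, \eqref{jump} gives $\zeta(-\pi/8)\ge\frac12$ for all $\theta_0\in(0,\pi)$. The solution is positive by $(*)$, and division by $\mu$ proves (i).

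For $p_+$ take the orbit with $\theta\equiv\pi/2$ and decreasing $\omega$. There $g_1=\sigma_1=0$, so for $\mu=0$ we have $\xi\equiv0$ and $\dot\zeta=b\tau_1\zeta$.

For $p_-$ take the orbit with $\theta_0=\pi/4$, and let $\mu=0$. While $\omega\ge\pi/8$, we have $g_1\sigma_2<0$, and $k=\xi/\zeta$ satisfies $|k|\le K_0$ and
\[
\dot k=g_1\sigma_2\sqrt{\tau_2}-a\tau_2k+\cO(\varepsilon^2)|k| .
\]
Thus $\dot k<0$ whenever $k\ge0$. Since $k\to0$ as $t\to-\infty$, this forces $\xi(\pi/8)\le0$. By \eqref{xi0}, $\xi(0)\le-c_A<0$ for small $\varepsilon$, with $c_A$ depending only on $A$. Choose $\kappa=2/c_A$. Then $\zeta(-\pi/8)\le-\frac12$ by \eqref{jump}, and $(*)$ applies to the negative of the solution.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fail}}

Fix $\kappa$ and $\varepsilon$ as in Lemmas \ref{lem:cone} and \ref{lem:reversal}. The interior of $\cC$ is forward invariant under \eqref{normal} and has convex fibers. By Lemma \ref{lem:reversal}(i) and a partition of unity, there are a continuous function $s:\Gamma\to\R$ and a time at which, for all $p$, the admissible solution with data $(s(p),1)$ lies in this interior. Linearizing up to that time and applying Lemma \ref{lem:cone}, we see that for small $\mu>0$ the closed curve
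\[
\Gamma_\mu=\{(p,\mu s(p)):p\in\Gamma\}\subset\Sigma
\]
lies in $U_+$. In the same way, Lemma \ref{lem:reversal}(ii) and the symmetry show that for $\mu=0$ and a small fixed $s_1>0$, the points $(p_-,s_1)$ and $(p_+,-s_1)$ lie in $U_-$. This remains true for small $\mu$, and then the two points lie on different sides of $\Gamma_\mu$. Fixing such a $\mu>0$, we have shown:
\begin{equation}\label{certificate}
\text{a closed curve in $\Sigma\cap U_+$ separates two points of $\Sigma\cap U_-$.}
\end{equation}

For general $N$ and $d$, let $T$ be given by \eqref{Tmu} on $Z=\spn\{\psi_{N-1},\dots,\psi_{N+2}\}$ and by the identity on $Z^\perp$. The spaces $\spn\{\psi_1,\dots,\psi_{N-2}\}\oplus X$, with $X$ a plane in $Z$, form an invariant manifold carrying the flow just studied. It contains $W^u(\Psi_I)$ for $I=\{1,\dots,N-2,N,N+2\}$, since $\Psi_I$ has index three both there and in $\cG$. So \eqref{certificate} holds in the oriented double cover of $\cG$.

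Local unstable manifolds depend continuously on $T$, and a compact subset of the basin of a hyperbolic sink stays in that basin under small perturbations. Hence \eqref{certificate} holds on an open set of preconditioners. For all of them, $W^u(\Psi_I)\cap W^s(\Psi_{\min})$ has at least three components.

For the unpreconditioned flow and for inverse iteration, $W^s(\Psi_{\min})$ is the set where $\det(\ip{\varphi_i,\psi_j})_{i,j\le N}\ne0$. The Schubert cells of dimension three belong to the partitions $(3)$, $(2,1)$ and $(1,1,1)$. For the echelon basis of each of them, this determinant is, up to sign, one of the three cell coordinates. For example, it equals $-t_3$ for the basis $(\psi_2+t_1\psi_1,\ \psi_4+t_2\psi_3+t_3\psi_1)$. So every equilibrium of index three gives exactly two components. An equivalence preserves indices and these numbers, which proves the first claim of (a).

For the algorithms, put $G_\alpha=F_k^{\lfloor1/\alpha\rfloor}$. At each $\Psi_J$ it has the same stable and unstable manifolds as $F_k$. By \eqref{consistent}, its local unstable manifold at $\Psi_I$ converges in $C^1$ to that of the flow, and we use graph coordinates on it. There are homeomorphisms $h_\alpha$ from the shell between $\cF_{-1}\Sigma$ and $\Sigma$ onto the shell between $G_\alpha^{-1}\Sigma$ and $\Sigma$ which tend uniformly to the identity and satisfy $h_\alpha\cF_{-1}=G_\alpha^{-1}h_\alpha$ on $\Sigma$. They extend to conjugacies between the unstable manifolds. For small $\alpha$, they map the flow lines through the curve and the two points of \eqref{certificate} into the corresponding basins of $G_\alpha$. Indeed, this holds on the compact shell, and basins are invariant. So there are again at least three components, and (a) is proved.

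For (b), join $\Id$ to one of the matrices $T$ from (a) by a segment. By (D1), not all flows on it are Morse-Smale. For small $\alpha$, the maps $F_k$ are diffeomorphisms along the whole segment. The unpreconditioned flow is Morse-Smale, since opposite Schubert cells are transversal. So at $T=\Id$ the map $G_\alpha$ is conjugate to $\cF_1$, and the number of components is two. At the other end it is at least three. Hence some $F_k$ on the segment is not structurally stable, and by (D4) it does not have Lipschitz shadowing. \hfill$\Box$

\section{Further comments and conclusions}

{\bf Step size:} We have not optimized $\alpha_0$, but in Theorem \ref{thm:alg}(a) it must depend on $E$. Take $A=B=\operatorname{diag}(1,\lambda)$, $0<\alpha<1$ and $x=(1,y/\sqrt\lambda)$. As $\lambda\to\infty$, we have $\rho\to1+y^2$, and Algorithm 1 tends to the map $y\mapsto(1-\alpha)y/(1+\alpha y^2)$. For large $\lambda$ it is therefore not injective on $\{\rho\le1+2/\alpha\}$, and cannot be conjugate to inverse iteration there.

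\medskip\noindent
{\bf Quality of the preconditioner:} Theorems \ref{thm:flow} and \ref{thm:fail} show that, under Assumption \ref{ass:simple}, the phase portrait of \eqref{flow} is independent of $B$ exactly when $N\in\{1,d-1\}$. The preconditioners \eqref{Tmu} are ill-conditioned, and we give no bound on how small $\varepsilon$ has to be. We do not know whether a universal bound on $\Theta/\vartheta$ restores transversality for several orbitals.

\end{document}
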